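# The Optimal Margins of Similarity-Invariant Concept Classes on Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concept classes in $\mathbb R^d$, with $d$ fixed, that are closed under similarities. The sample consists of $n$ independent points with a bounded density on the unit ball. For every such class, a mixture of $O(\ln n)$ Gaussian kernels and the identity minimizes, up to a constant factor, the mean inverse squared margin of the worst fixed target. The comparison includes all kernels that depend on the unlabeled sample. If the class has VC-dimension $V$, then with high probability one explicit kernel, which does not depend on the class, embeds all concepts at once with a margin within a factor $O(\sqrt{V\ln n})$ of the best embedding. With high probability no nontrivial class of this kind has a margin of larger order than $1/\ln n$ for $d=1$, $n^{-1/4}$ for $d=2$, and $n^{-1/3}$ for $d\ge3$, and half spaces attain these orders. We also determine, up to constant factors, the optimal margins of polynomial threshold functions of any fixed degree and of the similar copies of any fixed convex polytope.

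**Keywords:** Maximal margins, Gaussian kernels, half spaces, polynomial threshold functions

## 1. Introduction

A kernel maps the instances into a Hilbert space, in the hope that the target concept becomes a half space with a large margin $\gamma$. The number $\gamma^{-2}$ bounds the mistakes of the perceptron (Novikoff, 1962). Its mean, divided by the sample size, bounds the expected error of the maximal margin classifier (Vapnik, 1998). For a given concept class one would therefore like to know how large the margin can be made, and which kernel achieves it.

Most classes admit no large margin (Ben-David, Eiron and Simon, 2002), but the optimum is known for few particular classes. Forster, Schmitt, Simon and Suttorp (2003) computed it for singletons and for half intervals. For half intervals on $n$ points it is asymptotically $\pi/(2\ln n)$. Their embeddings come from the singular value decomposition. They showed that this method can fail badly, and they asked for other constructions, for stronger upper bounds, and for an interpretation of their formulas.

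The optimal margin of a given matrix is the value of a semidefinite program (Linial et al., 2007), and it equals the discrepancy up to a constant factor (Linial and Shraibman, 2009). These descriptions are hard to evaluate even for half planes, the two-dimensional analogue of half intervals. Hatami, Hosseini and Lovett (2022) proved that the margin of half planes can be polynomially small. Ahmed et al. (2024) found $n$ points and $n$ half planes with margin $O(n^{-1/6}\ln^{3/2}n)$. They also derived the general lower bound $\Omega(n^{-1/4}/\ln n)$ from results of Matoušek (1995) and of Matoušek, Nikolov and Talwar (2020). For half spaces in $\mathbb R^d$ that argument gives margin $n^{-1/2+1/(2d)}$, up to logarithmic factors.

In this paper we treat all concept classes in $\mathbb R^d$ that are closed under similarities. The dimension is fixed, and the sample consists of $n$ independent points with a bounded density on the unit ball. We attach to such a class a number $\Lambda_n$, the value of a variational problem that does not involve the sample, and we prove the following.

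1. For the worst fixed target, the least mean of $\gamma^{-2}$ that any kernel achieves is $\Theta(\Lambda_n^2)$. The kernel may be chosen with knowledge of the class and of the unlabeled sample. A mixture of Gaussian kernels and the identity attains this order (Theorem 4.1).

2. Let $J$ be the least integer with $2^{Jd}\ge n$. If the class has VC-dimension $V$, then with high probability the kernel
$$K^*(x,x')=\frac1{2(J+1)}\sum_{j=0}^{J}e^{-\pi4^j|x-x'|^2}+\frac12\,\mathbf 1[x=x']\tag{1}$$
embeds all concepts simultaneously with margin $\Omega\big(1/(\Lambda_n\sqrt{V\ln n})\big)$, while every embedding has margin $O(1/\Lambda_n)$ (Theorem 4.2).

3. No class that contains a nontrivial concept has a margin of larger order than half spaces have (Theorems 5.1 and 6.1).

4. With high probability the optimal margins have the following orders (Theorems 6.1 and 7.1).

| Concept class | Dimension | Optimal margin |
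|---|---|---|
| half spaces | $d=2$ | $n^{-1/4}$ |
| half spaces | $d\ge3$ | $n^{-1/3}$ |
| polynomial thresholds of fixed degree $D$ | $d\ge2$ | $n^{-1/2+1/(2\min(d,\,2D+1))}$ |
| similar copies of a fixed convex polytope | $d=3,4,5$ | $n^{-1/3}$ |
| | $d=6$ | $(n\ln^2n)^{-1/3}$ |
| | $d\ge7$ | $n^{-1/2+1/d}$ |

The upper bounds on the margins also hold for deterministic samples that are well spread, such as grids. Unlike Ahmed et al., we do not restrict the number of concepts.

Several ingredients have a history. Daniely, Linial and Shalev-Shwartz (2014) averaged kernels over the rotations of a sphere, and Bun and Juvekar (2026) did the same for arrangements of half spaces. Kothari and Livni (2020) studied kernels that are universal among symmetric kernels. Averaging over rotations and dilations together is the method of Beck (1987) and Montgomery (1994) in geometric discrepancy. Giving each sample point its own coordinate is the usual soft margin device (Freund and Schapire, 1999). Trade-offs between a kernel norm and a loss are standard in the analysis of a given kernel (Steinwart and Scovel, 2007). Our contribution is the converse, that one such trade-off limits every embedding of the sample, together with the evaluation of this trade-off.

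Section 2 fixes the notation. Section 3 bounds the margins of arbitrary embeddings, and Section 4 constructs the matching embeddings. Section 5 finds the largest order of margin that an invariant class can have. Sections 6 and 7 treat polynomial threshold functions and polytopes.

## 2. Notation and Preliminaries

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\mu$ be a probability distribution on $B$ with a bounded density. For $n\ge2$, the sample $X_n$ consists of $n$ independent points with distribution $\mu$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 3 and 4 they depend only on $d$ and the bound on the density, unless we say otherwise. From Section 5 on they may also depend on the concept class.

A *concept* is a Borel set $S\subseteq\mathbb R^d$. We put $\sigma_S=1$ on $S$ and $\sigma_S=-1$ elsewhere. A *kernel* on a finite set $X$ is the Gram matrix of vectors $u_x$, $x\in X$, of norm at most 1.

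DEFINITION 2.1. *The margin of a concept $S$ with respect to a kernel $K$ on $X$, and the optimal margin of a class $\mathcal C$ on $X$, are*
$$\gamma(K,S,X)=\max_{\|v\|\le1}\ \min_{x\in X}\ \sigma_S(x)\langle u_x,v\rangle,\qquad \gamma_{\max}(\mathcal C,X)=\max_K\ \min_{S\in\mathcal C}\ \gamma(K,S,X).$$

Thus $\gamma_{\max}$ is the optimal margin of an embedding in homogeneous half spaces. The number $\gamma(K,S,X)^{-2}$ is the least value of $\|v\|^2$ subject to $\sigma_S(x)\langle u_x,v\rangle\ge1$ for all $x\in X$, and it is infinite if there is no such $v$. A *kernel rule* assigns a kernel on $X_n$ to each sample $X_n$ in a measurable way. It does not see the labels.

DEFINITION 2.2. *A nonempty class $\mathcal C$ is invariant if it contains $\{x: a\rho x+t\in S\}$ whenever $S\in\mathcal C$, $a>0$, $\rho$ is an orthogonal matrix and $t\in\mathbb R^d$. It is nontrivial if some concept and its complement both have positive volume.*

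We write $\hat f(\xi)=\int f(x)e^{-2\pi i\langle\xi,x\rangle}dx$. Let $\Gamma_0=\{|\xi|\le1\}$ and $\Gamma_j=\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$. For a real function $f\in L^2(\mathbb R^d)$, let $f_j$ be the function whose transform is $\hat f\,\mathbf 1_{\Gamma_j}$. With $J$ as in (1), put $f_{\le J}=\sum_{j\le J}f_j$ and $f_{>J}=f-f_{\le J}$.

A *weight vector* is a probability vector $w=(w_j)_{j\ge0}$. With the convention $0/0=0$ we define
$$\|f\|_w^2=\sum_j\frac{2^{jd}\|f_j\|_2^2}{w_j},\qquad \|f\|_*=\sum_j2^{jd/2}\|f_j\|_2 .$$
The second expression is the norm of the Besov space $B^{d/2}_{2,1}$. If it is finite, then $\hat f$ is integrable and we take $f$ to be continuous. The Cauchy–Schwarz inequality gives
$$\sup|f|\le C\|f\|_*,\qquad\|f\|_*\le\|f\|_w .\tag{2}$$
The *loss* of $f$ on a concept $S$ is
$$L_S(f)=\big\|(1-\sigma_Sf)_+\big\|_{L^2(B)},$$
where the norm is taken with respect to Lebesgue measure.

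DEFINITION 2.3. *For a concept class $\mathcal C$ let*
$$\Lambda_n=\Lambda_n(\mathcal C)=\inf_w\ \sup_{S\in\mathcal C}\ \inf_f\ \big(\|f\|_w+\sqrt n\,L_S(f)\big).$$

By (2), a function of small norm has loss at least $c$. Hence $\Lambda_n\ge c$. The choice $f=0$ gives $\Lambda_n\le C\sqrt n$.

We need two facts about a family of sets of VC-dimension at most $V$, where $V\ge1$. For such families we make the customary measurability assumption (permissibility; see Pollard, 1984).

* **(V1)** There is a subfamily of at most $n^{CV}$ sets such that every member $S$ satisfies $\mu(S\triangle S')\le1/n$ for some $S'$ in the subfamily (Haussler, 1995).
* **(V2)** With probability at least $1-1/(2n)$, every member $H$ satisfies $|H\cap X_n|\le2n\mu(H)+CV\ln n$. The same holds for the family of symmetric differences of two members. Both statements follow from Sauer's lemma and the relative deviation bound (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

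A family of sets described by one semialgebraic formula with real parameters is permissible and has finite VC-dimension.

## 3. An Upper Bound from Averaging over Similarities

Call a set $X\subseteq B$ of $n$ points *$\alpha$-spread* if it contains at least $\alpha n$ points whose mutual distances are at least $\alpha n^{-1/d}$. We show that every embedding of such a set can be averaged into a competitor in Definition 2.3.

THEOREM 3.1. *Let $\mathcal C$ be invariant. Let $X$ be a random set of $n$ points that is always $\alpha$-spread, and let $K$ be a random kernel on $X$. If $\mathbb E\,\gamma(K,S,X)^{-2}\le A^2$ for every $S\in\mathcal C$, then $\Lambda_n\le CA$, where $C$ depends only on $d$ and $\alpha$.*

*Proof.* Select $N=\lceil\alpha n\rceil$ separated points $x_1,\dots,x_N$ of $X$. Let $u_1,\dots,u_N\in\mathbb R^N$ be the columns of the square root of the restriction of $K$ to these points. Put
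$$U(\xi)=\frac1N\sum_{i=1}^Nu_i\,e^{-2\pi i\langle\xi,x_i\rangle}.$$
For $R\ge n^{1/d}$ we have
$$\int_{|\xi|\le R}\|U\|^2\le e^\pi\!\int e^{-\pi|\xi|^2/R^2}\|U\|^2=\frac{e^\pi R^d}{N^2}\sum_{i,l}\langle u_i,u_l\rangle e^{-\pi R^2|x_i-x_l|^2}\le\frac{CR^d}n .\tag{3}$$
The last step holds because, by separation, $\sum_le^{-\pi R^2|x_i-x_l|^2}\le C$ for each $i$.

We first choose the weights. Let $q_0=1$ and $q_j=\mathbb E\int_{\Gamma_j\cup\Gamma_{j+1}}\|U\|^2$ for $j\ge1$. By (3),
$$\sum_{j\le J}q_j\le C,\qquad 2^{-jd}q_j\le C/n\quad(j>J).$$
Hence there is a weight vector $w$ with $w_j>0$ and $w_j\ge cq_j$ for all $j\le J$. It does not depend on any concept.

Let $T=a\rho$ be independent of $(X,K)$, where $\rho$ is a uniformly distributed orthogonal matrix and $a\in[1,2]$ is independent of $\rho$ with density proportional to $a^{d-1}$. For $\xi\ne0$ the point $T^\top\xi$ is uniformly distributed on the shell between the radii $|\xi|$ and $2|\xi|$. If $\xi\in\Gamma_j$ with $j\ge1$, this shell lies in $\Gamma_j\cup\Gamma_{j+1}$ and has volume at least $c2^{jd}$. For $j=0$ we use $\|U\|\le1$. Thus, for $\xi\in\Gamma_j$,
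$$\mathbb E\,\|U(T^\top\xi)\|^2\le\begin{cases}C2^{-jd}w_j,&j\le J,\\ C/n,&j>J.\end{cases}\tag{4}$$

Now fix $S\in\mathcal C$. For $|t|\le3$ the concept $\{x:Tx+t\in S\}$ belongs to $\mathcal C$. Let $v(t)\in\mathbb R^N$ be the vector of least norm with
$$\sigma_S(Tx_i+t)\,\langle u_i,v(t)\rangle\ge1\qquad(i=1,\dots,N),\tag{5}$$
and put $v(t)=0$ for $|t|>3$. This vector is a Borel function of the $u_i$ and the labels. By the hypothesis and Fubini's theorem, almost surely it exists for almost all $t$, and $\mathbb E\int\|v(t)\|^2dt\le CA^2$. Define
$$h(z)=\mathbb E\ \frac1N\sum_{i=1}^N\big\langle u_i,\,v(z-Tx_i)\big\rangle .$$
This is a square integrable function with compact support. If $z\in B$, then $|z-Tx_i|\le3$. So (5), applied with $t=z-Tx_i$, shows that $\sigma_Sh\ge1$ almost everywhere on $B$.

The transform of $h$ is $\hat h(\xi)=\mathbb E\,\big[U(T^\top\xi)^\top\hat v(\xi)\big]$. Therefore
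$$|\hat h(\xi)|^2\le\mathbb E\,\|U(T^\top\xi)\|^2\cdot\mathbb E\,\|\hat v(\xi)\|^2 .$$
By Plancherel's theorem the second factor has integral at most $CA^2$. Together with (4) this gives
$$\|h_{\le J}\|_w^2\le CA^2,\qquad\|h_{>J}\|_2^2\le CA^2/n .$$
The function $f=h_{\le J}$ satisfies $(1-\sigma_Sf)_+\le|h_{>J}|$ almost everywhere on $B$. Hence $\|f\|_w+\sqrt n\,L_S(f)\le CA$. □

COROLLARY 3.1. *Let $\mathcal C$ be invariant. Every $\alpha$-spread set $X$ of $n$ points satisfies $\gamma_{\max}(\mathcal C,X)\le C/\Lambda_n$, where $C$ depends only on $d$ and $\alpha$. For a suitable constant $\alpha>0$, the sample $X_n$ is $\alpha$-spread with probability at least $1-e^{-n/8}$.*

*Proof.* The first claim is the deterministic case of Theorem 3.1. For the second, choose $\alpha\le1/2$ so small that a given sample point has another one within distance $\alpha n^{-1/d}$ with probability at most $1/4$. The size of a largest separated subset then has mean at least $3n/4$. It changes by at most 1 when one point is moved. By the bounded differences inequality (McDiarmid, 1989), it is less than $n/2$ with probability at most $e^{-n/8}$. □

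## 4. Embeddings by Mixtures of Gaussian Kernels

For a weight vector $w$ let
$$K_w(x,x')=\frac12\sum_jw_j\,e^{-\pi4^j|x-x'|^2}+\frac12\,\mathbf 1[x=x'] .$$
The kernel $K^*$ of (1) belongs to the uniform weight vector $w^*$ on $\{0,\dots,J\}$.

LEMMA 4.1. *For every finite set $X$, every concept $S$ and every $f$ with $\|f\|_w<\infty$,*
$$\gamma(K_w,S,X)^{-2}\le2e^\pi\|f\|_w^2+2\sum_{x\in X}\big(1-\sigma_S(x)f(x)\big)_+^2 .$$

*Proof.* The function $\sum_jw_je^{-\pi4^j|x|^2}$ has the transform $\omega(\xi)=\sum_jw_j2^{-jd}e^{-\pi|\xi|^2/4^j}$, and $\omega\ge e^{-\pi}w_j2^{-jd}$ on $\Gamma_j$. Regard the complex space $L^2(\mathbb R^d)$ as a real Hilbert space, and put
$$\varphi_x(\xi)=\sqrt{\omega(\xi)}\,e^{-2\pi i\langle\xi,x\rangle},\qquad\psi=\hat f/\sqrt\omega .$$
Then $\langle\varphi_x,\psi\rangle=f(x)$ and $\|\psi\|^2\le e^\pi\|f\|_w^2$.

Let $e_x$ be the canonical unit vectors of $\mathbb R^X$. The vectors $u_x=(\varphi_x,e_x)/\sqrt2$ have the Gram matrix $K_w$. Define $s\in\mathbb R^X$ by $s_x=\sigma_S(x)(1-\sigma_S(x)f(x))_+$. Then $v=\sqrt2\,(\psi,s)$ satisfies $\sigma_S(x)\langle u_x,v\rangle\ge1$ for all $x\in X$, and $\|v\|^2$ obeys the stated bound. □

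THEOREM 4.1. *Let $\mathcal C$ be invariant.*

*(a) Every kernel rule $K$ satisfies $\ \sup_{S\in\mathcal C}\mathbb E\,\gamma(K,S,X_n)^{-2}\ge c\Lambda_n^2$.*

*(b) There is a weight vector $w$, supported on $\{0,\dots,J\}$, with $\ \sup_{S\in\mathcal C}\mathbb E\,\gamma(K_w,S,X_n)^{-2}\le C\Lambda_n^2$.*

*(c) The kernel $K^*$ satisfies $\ \sup_{S\in\mathcal C}\mathbb E\,\gamma(K^*,S,X_n)^{-2}\le C\Lambda_n^2\ln n$.*

*Proof.* By Corollary 3.1 the sample is $\alpha$-spread with probability at least $1/5$. Conditioning on this event increases the means by a factor of at most 5, and Theorem 3.1 gives (a).

Put $A=2\Lambda_n$. There is a weight vector $w'$ such that each $S\in\mathcal C$ has a function $f$ with $\|f\|_{w'}+\sqrt n\,L_S(f)\le A$. Since $w'_j\le1$, we have $\sum_j2^{jd}\|f_j\|_2^2\le\|f\|_{w'}^2$. In particular $\sqrt n\,\|f_{>J}\|_2\le\|f\|_{w'}$. Let $w$ arise from $w'$ by moving all weight beyond $J$ to the index 0. Then $f_S=f_{\le J}$ satisfies
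$$\|f_S\|_w\le A,\qquad\|f_S\|_{w^*}^2\le(J+1)A^2,\qquad n\,L_S(f_S)^2\le A^2 .\tag{6}$$
Since the density is bounded, the sum in Lemma 4.1 has mean at most $CnL_S(f_S)^2\le CA^2$. This proves (b) and (c). □

Theorem 4.1 makes no assumption on the size of the class. To embed all concepts at once we need uniform convergence.

THEOREM 4.2. *Let $\mathcal C$ be invariant and of VC-dimension at most $V$, where $V\ge1$. With probability at least $1-1/n-e^{-n/8}$,*
$$\frac c{\Lambda_n\sqrt{V\ln n}}\ \le\ \min_{S\in\mathcal C}\gamma(K^*,S,X_n)\ \le\ \gamma_{\max}(\mathcal C,X_n)\ \le\ \frac C{\Lambda_n}.$$

*Proof.* The last inequality is Corollary 3.1. For the first, we use the functions of (6). By (2) and $A\ge c$, all of them satisfy $(1+\sup|f_S|)^2\le M$ with $M=CA^2$.

Let $Y$ be a sum of independent variables with values in $[0,M]$. Then $\mathbb Ee^{Y/M}\le e^{2\mathbb EY/M}$, so $Y>2\,\mathbb EY+M\tau$ has probability at most $e^{-\tau}$. We apply this with $\tau=CV\ln n$ to each $S'$ in the subfamily of (V1). With probability at least $1-1/(2n)$, all these $S'$ satisfy
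$$\sum_{x\in X_n}\big(1-\sigma_{S'}(x)f_{S'}(x)\big)_+^2\le CA^2V\ln n .$$
For an arbitrary $S\in\mathcal C$ choose $S'$ with $\mu(S\triangle S')\le1/n$. On the event of (V2), the two concepts differ on at most $CV\ln n$ sample points. Replacing $\sigma_{S'}$ by $\sigma_S$ therefore adds at most $CMV\ln n$ to the sum. Lemma 4.1, applied to $w^*$, $S$ and $f_{S'}$, gives $\gamma(K^*,S,X_n)^{-2}\le CA^2V\ln n$. □

In our examples the functions never take a large value of the wrong sign. Then no logarithmic factor is lost.

LEMMA 4.2. *Let $\mathcal H$ be a family of finite VC-dimension, and let $b_j\ge0$ satisfy $0<\sum_jb_j\le A$. Suppose that for each $S\in\mathcal C$ there are a function $f$ and sets $H_1,\dots,H_l\in\mathcal H$ such that*

*(i) $2^{jd/2}\|f_j\|_2\le b_j$ for all $j$,*

*(ii) $\sigma_Sf\ge-1$ on $B$, and $\sigma_Sf\ge1$ on $B\setminus\bigcup_iH_i$,*

*(iii) $\sum_i\operatorname{vol}(H_i\cap B)\le A^2/n$.*

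*Then $\Lambda_n\le3A$. With probability at least $1-1/n$ we have $\gamma_{\max}(\mathcal C,X_n)\ge c/(A+\sqrt{l\ln n})$, where $c$ also depends on $\mathcal H$.*

*Proof.* Take $w_j$ proportional to $b_j$. Then $\|f\|_w\le A$ and $\sqrt n\,L_S(f)\le2A$. On the event of (V2), the sum in Lemma 4.1 is at most $4\sum_i|H_i\cap X_n|\le C(A^2+l\ln n)$ for every $S$. □

## 5. The Largest Margin of an Invariant Class

In all lower bounds on $\Lambda_n$ we put $A=2\Lambda_n$ and choose one concept $S$. By (2) there is a function $f$ with
$$\|f\|_*+\sqrt n\,L_S(f)\le A.\tag{7}$$
Since $\Lambda_n\ge c$, we may assume that $n$ is large. We usually restrict $f$ to a line or a plane.

LEMMA 5.1. *Let $f$ satisfy (7), let $1\le k<d$, and write points as $(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$. Let $Z\subseteq\mathbb R^{d-k}$ have finite positive volume. Then there are $z\in Z$ and numbers $b_j\ge0$ with $\sum_jb_j\le CA$ such that $g=f(\cdot,z)$ and $g_j=f_j(\cdot,z)$ satisfy*
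$$\int_{\{y:(y,z)\in B\}}\big(1-\sigma_S(y,z)g(y)\big)_+^2dy\le\frac{CA^2}n,\qquad\sup|\partial^\nu g_j|\le C_\nu\,2^{j(|\nu|+(k-d)/2)}\,b_j\tag{8}$$
*for all $j$ and all multi-indices $\nu$. The constant $C$ depends on the volume of $Z$.*

*Proof.* Let $b_j(z)=2^{jd/2}\|f_j(\cdot,z)\|_2$, and let $\ell(z)^2$ be the integral in (8). By Minkowski's inequality and (7), the function $\sum_jb_j(z)+\sqrt n\,\ell(z)$ has $L^2$-norm at most $A$. So it is at most $A/\sqrt{\operatorname{vol}Z}$ at some $z\in Z$. The transform of $g_j$ is supported in the ball of radius $2^j$ in $\mathbb R^k$. Fourier inversion and the Cauchy–Schwarz inequality give $\sup|\partial^\nu g_j|\le C_\nu2^{j(|\nu|+k/2)}\|g_j\|_2$. □

THEOREM 5.1. *Every nontrivial invariant class satisfies*
$$\Lambda_n\ge\begin{cases}c\ln n,&d=1,\\ c\,n^{1/4},&d=2,\\ c\,n^{1/3},&d\ge3.\end{cases}$$
*Hence, with probability at least $1-e^{-n/8}$, its optimal margin on $X_n$ is $O(1/\ln n)$, $O(n^{-1/4})$ and $O(n^{-1/3})$, respectively.*

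*Proof.* By invariance there is a concept $S$ for which $\sigma=\sigma_S$ is not almost everywhere constant on $B$. Let $f$ satisfy (7).

*Case $d\ge2$.* Some distributional partial derivative of $\sigma$, say the first, does not vanish in the interior of $B$. So there is a set $Z\subseteq\mathbb R^{d-1}$ of positive volume such that, for $z\in Z$, the function $\sigma(\cdot,z)$ takes each of its two values on a part of length at least $c$ of the corresponding chord of $B$. Apply Lemma 5.1 with $k=1$, and put $\theta=\min(1,(d-1)/2)$. By (8),
$$|g(y)-g(y')|\le C\sum_jb_j2^{j(1-d)/2}\min(1,2^j|y-y'|)\le CA\,|y-y'|^\theta .$$

We may assume $A\le n^{2/5}$, since otherwise there is nothing to prove. Then the integral in (8) tends to 0. So on the chord $g$ takes a value above $1/2$ and a value below $-1/2$. Between them lies an interval of length at least $(CA)^{-1/\theta}$ on which $|g|\le1/2$. There the integrand is at least $1/4$. Hence $A^{-1/\theta}\le CA^2/n$, which is the claim for $\theta=1/2$ and for $\theta=1$.

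*Case $d=1$.* Choose a smooth function $\phi$, supported in a compact interval $I\subset(-1,1)$, with $\int\sigma\phi'\ne0$. Then
$$\int\big(\sigma(x+t)-\sigma(x)\big)\phi(x)\,dx=-t\int\sigma\phi'+O(t^2).$$
The difference $\sigma(x+t)-\sigma(x)$ takes only the values $0$ and $\pm2$. Hence $\|\sigma(\cdot+t)-\sigma\|_{L^2(I)}\ge c\sqrt t$ for small $t>0$.

Clipping $f$ to $[-1,1]$ does not increase differences, and it produces a function within distance $L_S(f)$ of $\sigma$ in $L^2(B)$. Therefore
$$\|f(\cdot+t)-f\|_2\ge c\sqrt t-2A/\sqrt n .$$
We may assume $A\le n^{1/4}$. Then the right side is at least $c\sqrt t$ for $t=2^{-i}$ with $C\le i\le\frac14\log_2n$. It follows that
$$c\ln n\le\sum_{i\ge0}2^{i/2}\|f(\cdot+2^{-i})-f\|_2\le C\sum_{i,j\ge0}2^{i/2}\min(1,2^{j-i})\|f_j\|_2\le C\|f\|_*\le CA .\qquad\square$$

By Theorems 4.1(a) and 5.1, for $d\ge3$ no choice of kernel makes the error bound $\mathbb E\gamma^{-2}/n$ smaller than $cn^{-1/3}$ for all targets of a nontrivial invariant class. This is a statement about the bound. The true error may be smaller.

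## 6. The Optimal Margins of Polynomial Threshold Concept Classes

Let $\mathrm{PTF}_D$ be the class of all sets $\{x\in\mathbb R^d:P(x)>0\}$, where $P$ is a polynomial of degree at most $D$. Half spaces form the case $D=1$. We begin with an embedding and a lower bound on $\Lambda_n$, both of which will be used again in Section 7.

LEMMA 6.1. *Suppose that the boundary of every concept in $\mathcal C$ lies in the zero set of a nonzero polynomial of degree at most $D$. Then the hypotheses of Lemma 4.2 hold with $l=1$, and with $A=C\ln n$ if $d=1$ and $A=Cn^{1/2-1/(2d)}$ if $d\ge2$.*

*Proof.* For $t\le1$, the points of a fixed ball that lie within distance $t$ of such a zero set have volume at most $Ct$ (Wongkew, 1993). Hence $h=\sigma_S\mathbf 1_{2B}$ satisfies $\|h(\cdot+y)-h\|_2^2\le C|y|$ for $|y|\le1$. We average over $|y|\le2^{-j}$ and use Plancherel's theorem. This gives $\|h_j\|_2^2\le C2^{-j}$ for $j\ge1$, and the same bound is trivial for $j=0$.

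Let $\delta=n^{-1/d}$, and let $\phi$ be a fixed smooth probability density supported in $B$. Let $f$ be the convolution of $h$ with $\delta^{-d}\phi(\cdot/\delta)$. Then (i) holds with
$$b_j=C2^{j(d-1)/2}\min\big(1,(2^j\delta)^{-d}\big),$$
and $\sum_jb_j\le A$. Moreover $|f|\le1$, and $f=\sigma_S$ on $B$ outside the closed $\delta$-neighborhood $H_1$ of the zero set. These neighborhoods form a semialgebraic family, and $\operatorname{vol}(H_1\cap B)\le C\delta\le A^2/n$. □

Call a Borel set $W\subseteq\mathbb R^k$ *$m$-hard* if no nonzero polynomial $p$ of degree at most $m$ satisfies $\sigma_Wp\ge0$ almost everywhere on the unit ball $B_k$ of $\mathbb R^k$. Write $\|p\|=\max_{B_k}|p|$. For an $m$-hard set, all polynomials of degree at most $m$ satisfy
$$\big\|(1-\sigma_Wp)_+\big\|_{L^2(B_k)}\ge c\,(1+\|p\|).\tag{9}$$
Indeed, compactness gives $\|(-\sigma_Wp)_+\|_{L^2(B_k)}\ge c\|p\|$, which proves (9) for $\|p\|\ge1/2$. For $\|p\|\le1/2$ the function on the left is at least $1/2$.

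LEMMA 6.2. *Let $1\le k<d$, and let $W\subseteq\mathbb R^k$ be $m$-hard. Suppose that for every $0<r\le1/2$ some concept of $\mathcal C$ agrees on $B$ with $rW\times\mathbb R^{d-k}$. Then*
$$\Lambda_n\ge c\,n^{1/2-k/(2\kappa)},\qquad\text{where }\kappa=\min(d,\,2m+2+k).$$

*Proof.* Take the concept belonging to $r=\frac12n^{-1/\kappa}$, and apply Lemma 5.1 with $Z=\{|z|\le1/2\}$. Let $p$ be the sum of the Taylor polynomials of degree $m$ at 0 of the functions $y\mapsto g_j(ry)$ with $2^jr\le1$. By (8), on $B_k$,
$$|g(ry)-p(y)|\le C\sum_jb_j\,2^{j(k-d)/2}\min(1,2^jr)^{m+1}\le CA\,r^{(\kappa-k)/2}.$$
The second step uses $0\le(\kappa-k)/2\le m+1$ and $\kappa\le d$. Also by (8), the function $(1-\sigma_W(y)g(ry))_+$ has norm at most $Cr^{-k/2}A/\sqrt n$ in $L^2(B_k)$. Now (9) gives
$$c\le CA\,r^{(\kappa-k)/2}+Cr^{-k/2}A/\sqrt n\le CA\,n^{-1/2+k/(2\kappa)}.\qquad\square$$

THEOREM 6.1. *Fix $D\ge1$ and put $\kappa=\min(d,2D+1)$. With probability $1-O(1/n)$,*
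$$\gamma_{\max}(\mathrm{PTF}_D,X_n)=\Theta(1/\Lambda_n)=\begin{cases}\Theta(1/\ln n),&d=1,\\ \Theta\big(n^{-1/2+1/(2\kappa)}\big),&d\ge2.\end{cases}$$
*In particular, half spaces attain the orders of Theorem 5.1.*

*Proof.* By Corollary 3.1, the upper bound on the margin follows from a lower bound on $\Lambda_n$. For $d=1$ this is Theorem 5.1. For $d\ge2$ let
$$W=\Big\{y\in\mathbb R:\ \prod_{i=1}^D\big(y-\tfrac i{D+1}\big)>0\Big\}.$$
A polynomial with $\sigma_Wp\ge0$ vanishes at the $D$ points where $\sigma_W$ changes sign. So $W$ is $(D-1)$-hard, and Lemma 6.2 with $k=1$ gives $\Lambda_n\ge cn^{1/2-1/(2\kappa)}$.

If $d\le2D+1$, the matching embedding comes from Lemmas 6.1 and 4.2. Let $d>2D+1$. We may assume that the polynomial $P$ defining the concept satisfies $\max_B|P|=1$, replacing the zero polynomial by $-1$. Then $\operatorname{vol}\{x\in B:|P(x)|\le t\}\le Ct^{1/D}$ (Carbery and Wright, 2001).

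Let $a=n^{D/(2D+1)}$ and $f=aP\chi$, where $\chi$ is a fixed smooth function of compact support that equals 1 on $B$. Then (i) of Lemma 4.2 holds with $b_j=Ca2^{-j}$, and (ii) holds with $H_1=\{|P|\le1/a\}$. Finally $\operatorname{vol}(H_1\cap B)\le Ca^{-1/D}=Ca^2/n$. So the lemma applies with $A=Ca=Cn^{1/2-1/(2\kappa)}$. □

For $d=1$ the numbers $b_j$ of Lemma 6.1 have the same size for all $j\le J$. A jump costs the same amount in each of the $\log_2n$ frequency octaves, and the costs add up. This explains the order $1/\ln n$ found by Forster et al. The singular values of their half interval matrix decay like the reciprocal of the index, so their embedding gives about equal weight to all octaves. The kernel $K^*$ does the same in every dimension.

## 7. The Optimal Margins of Polytope Concept Classes

Let $Q\subset\mathbb R^d$ be a compact convex polytope with nonempty interior, and let $\mathrm{COPIES}_Q$ be the class of its images under similarities. Its facets behave like half spaces. Its faces of dimension $d-2$ are more expensive, because near them no polynomial has the right signs. This observation goes back to Minsky and Papert (1969). The two costs balance in dimension six.

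THEOREM 7.1. *Let $d\ge2$. With probability $1-O(1/n)$,*
$$\gamma_{\max}(\mathrm{COPIES}_Q,X_n)=\Theta(1/\Lambda_n)=\begin{cases}\Theta(n^{-1/4}),&d=2,\\ \Theta(n^{-1/3}),&d=3,4,5,\\ \Theta\big((n\ln^2n)^{-1/3}\big),&d=6,\\ \Theta(n^{-1/2+1/d}),&d\ge7.\end{cases}$$

*Proof.* For $d=2$ this follows from Theorem 5.1 and Lemmas 6.1 and 4.2. For $d\ge3$ we prove three claims. Together with Theorem 5.1, Corollary 3.1 and Lemma 4.2 they give the theorem.

*Claim 1: The hypotheses of Lemma 4.2 hold with $l=O(\ln n)$ and with $1/A$ of the stated order.*

Let $S$ be a copy of $Q$. Let $\Sigma$ be the union of its faces of dimension $d-2$, and let $F$ be the union of the hyperplanes spanned by its facets.

There is a constant $\lambda>1$, depending only on $Q$, such that a ball with center $y$ and radius $r\le\operatorname{dist}(y,\Sigma)/\lambda$ meets at most one facet. Indeed, if the ball meets two intersecting facets, then $y$ is within distance $Cr$ of their intersection, by the error bound of Hoffman (1952). If it meets two disjoint facets, then $r\ge c\operatorname{diam}S$. In both cases $\operatorname{dist}(y,\Sigma)\le Cr$.

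Inside such a ball, either $\sigma_S$ is constant or $S$ agrees with a half space. In the first case let $\ell_{y,r}$ be that constant. In the second case let $\ell_{y,r}$ be the signed distance from the bounding hyperplane, divided by $r$. On the ball,
$$|\ell_{y,r}|\le2,\qquad|\nabla\ell_{y,r}|\le1/r,\qquad\sigma_S(x)\,\ell_{y,r}(x)\ge\min\big(1,\operatorname{dist}(x,F)/r\big).$$

Let $\eta\le1$ be a power of 2, to be chosen later, and let $r$ run through the powers of 2 in $[\eta,1]$. The *layer* of $r$ is the set $\{x\in B:\lambda r\le\operatorname{dist}(x,\Sigma)\le2\lambda r\}$, where for $r=1$ we omit the upper bound. Let $Y_r$ be a maximal $r/2$-separated subset of this layer. Since $\Sigma$ lies in boundedly many flats of dimension $d-2$, we have $|Y_r|\le Cr^{2-d}$. Fix a smooth function $\phi\ge0$, supported in $B$ and equal to 1 on $\frac12B$. Put
$$h^{(r)}(x)=\sum_{y\in Y_r}\phi\Big(\frac{x-y}r\Big)\ell_{y,r}(x),\qquad f=\sum_ra_rh^{(r)},\qquad a_r=(r/\eta)^{(d+2)/4}\ge1 .$$
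The supports of the terms of $h^{(r)}$ have bounded overlap, so $\|\partial^\nu h^{(r)}\|_2\le C_\nu r^{1-|\nu|}$. Using this for $|\nu|=0$ and $|\nu|=d$, we see that (i) holds with
$$b_j=C\sum_ra_r\,r^{1-d/2}\min\big(2^jr,(2^jr)^{-1}\big)^{d/2}.$$

Every term of $\sigma_Sf$ is nonnegative. At a point $x$ in the layer of $r$ we have $\sigma_S(x)f(x)\ge1$ unless $\operatorname{dist}(x,F)\le r/a_r$. The layer is covered by $Cr^{2-d}$ balls of radius $r$, so its exceptional part has volume at most $Cr^2/a_r$. The points of $B$ in no layer have volume at most $C\eta^2=C\eta^2/a_\eta$. All these exceptional sets belong to one semialgebraic family. With
$$\tau=\eta^{(d+2)/4},\qquad s=\sum_rr^{(6-d)/4},$$
we get $\sum_jb_j\le Cs/\tau$, and the total exceptional volume is at most $C\tau s$. So we may take
$$A=C\big(s/\tau+\sqrt{n\tau s}\,\big).$$

* For $d<6$ we have $s\le C$, and we choose $\tau$ of order $n^{-1/3}$.
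* For $d=6$ we choose $\tau$ of order $(\ln n/n)^{1/3}$, and then $s\le C\ln n$.
* For $d>6$ we have $s/\tau\le C\eta^{1-d/2}$ and $\tau s\le C\eta^2$, and we choose $\eta$ of order $n^{-1/d}$.

In each case $A$ has the required order.

*Claim 2: $\Lambda_n\ge cn^{1/2-1/d}$.*

Magnify $Q$ about a relative interior point of a face of dimension $d-2$. After a rigid motion we obtain a concept $S$ that agrees on $B$ with $W\times\mathbb R^{d-2}$. Here $W$ is a plane wedge with apex 0 and angle less than $\pi$, so $rW=W$ for all $r>0$.

The wedge is $m$-hard for every $m$. To see this, let $p\ne0$ satisfy $\sigma_Wp\ge0$ on the unit disc, and consider the order to which $p$ vanishes on the line through one edge of $W$. This order is odd, because $\sigma_W$ changes sign across the edge. It is also even, because $\sigma_W$ does not change sign across the opposite ray. So no such $p$ exists. Lemma 6.2 with $k=2$ and $m=d$ proves the claim.

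*Claim 3: If $d=6$, then $\Lambda_n^3\ge cn\ln^2n$.*

Apply Lemma 5.1 to the concept of Claim 2, with $k=2$, $Z=\{|z|\le1/2\}$ and $A=2\Lambda_n$. We may assume $A\le n^{2/5}$. Put $\beta_i=\sum_jb_j2^{-|i-j|}$, so that $\sum_i\beta_i\le CA$.

Let $r=2^{-i}$ with $1\le i\le I=\lfloor\frac1{20}\log_2n\rfloor$, and put $G(y)=g(ry)$. By (8),
$$\big\|(1-\sigma_WG)_+\big\|_{L^2(B_2)}\le\frac{CA}{r\sqrt n}\le Cn^{-1/20}.\tag{10}$$
Define $p$ as in the proof of Lemma 6.2, with $m=2$. Again by (8), on $B_2$,
$$|G-p|+|\nabla(G-p)|\le C\sum_{j\le i}b_j4^{-j}(2^jr)^3+C\sum_{j>i}b_j4^{-j}(2^jr)=Cr^2\beta_i .$$
For large $n$, (9) and (10) now give $1+\|p\|\le Cr^2\beta_i$. Consequently $|\nabla G|\le Cr^2\beta_i$ on $B_2$.

Fix a small square in the annulus $1/2<|y|<1$ that is cut into two equal rectangles by one edge of $W$ and misses the other edge. Consider the segments that cross the square perpendicularly to this edge. By (10), on at least half of them $G$ takes a value above $1/2$ and a value below $-1/2$. Each of these contains a piece of length at least $c/(r^2\beta_i)$ on which $|G|\le1/2$.

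Scaling back, we find that the annulus $r/2<|y|<r$ contributes at least $c/\beta_i$ to the integral in (8). These annuli are disjoint. By the Cauchy–Schwarz inequality,
$$\frac{CA^2}n\ge\sum_{i=1}^I\frac c{\beta_i}\ge\frac{cI^2}{\sum_i\beta_i}\ge\frac{c\ln^2n}A .\qquad\square$$

## 8. Conclusion and Open Problems

For similarity-invariant classes on random samples in a fixed dimension, the search for a good kernel reduces to the choice of $O(\ln n)$ weights. For the worst fixed target the best weights are optimal up to a constant factor, and equal weights lose at most a factor $O(\sqrt{\ln n})$ in the margin. The same variational problem gave the exact order of the optimal margin for polynomial threshold functions and for copies of a convex polytope.

Theorem 4.2 leaves a gap of $\sqrt{V\ln n}$ for embedding all concepts at once. We do not know whether, for a fixed class of finite VC-dimension, some kernel $K_w$ always comes within a constant factor of $\gamma_{\max}$.

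We have not tracked the dependence of the constants on $d$, and our results say nothing when $d$ grows with $n$. They also say nothing about distributions concentrated on lower-dimensional sets.

Our embeddings use the randomness of the sample. For $d\ge4$ we do not know whether half spaces can be embedded with a margin of order $n^{-1/3}$ on every set of $n$ points.
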